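\documentclass[aps,onecolumn,a4paper,nofootinbib,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\providecommand{\Tr}{\operatorname{Tr}}
\providecommand{\ket}[1]{|#1\rangle}
\newcommand{\id}{\operatorname{id}}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\ox}{\otimes}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{A Short Proof of the Generalized Capacity Theorem for Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Baghali Khanian determined the rate at which a memoryless quantum channel can transmit independent copies of a mixed state while preserving their correlations with a reference. The answer is a regularized maximum of the generalized information, the sum of a Holevo information and a coherent information, and it can be read off from the Devetak-Shor trade-off curve. We give a short proof of this theorem for all finite-dimensional channels and all finite-dimensional sources of nonzero Koashi-Imoto entropy; the other sources have capacity zero by definition. The proof uses textbook facts and the Koashi-Imoto theorem, which is already needed to define the capacity. It uses no classical, quantum or hybrid coding theorem. The converse follows by averaging a code into one channel on a single copy of the source. Achievability follows from one second-moment computation for a vector with random phases.
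\end{abstract}

\maketitle

\section{Introduction and Background}

A noisy quantum channel carries classical messages at a rate given by its regularized Holevo information \cite{Holevo,SW}, and entanglement at a rate given by its regularized coherent information \cite{Lloyd,Shor,Devetak}. Devetak and Shor found the trade-off when both are sent together \cite{DS}. Baghali Khanian \cite{BK} then considered the transmission of many copies of an arbitrary mixed state $\rho^{A'R}$, where $R$ is an inaccessible reference. She showed that the capacity is determined by the point at which the Devetak-Shor curve meets a ray that depends only on the source. The purpose of this paper is to give a simpler proof of that theorem.

We begin with the quantities involved. An \emph{ensemble} for a channel $\cN:A\to B$ is a state $\varphi^{ARX}=\sum_x q_x\,\varphi_x^{AR}\ox\proj{x}^X$, with any finite label $X$ and any reference system $R$. We call it \emph{pure} if every $\varphi_x^{AR}$ is pure. With $\sigma=\cN(\varphi)$, put
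\begin{equation}
 J(\varphi,\cN)=(J_Q,J_C):=\big(I(R\,\rangle BX)_\sigma,\ I(B:X)_\sigma\big),
 \qquad I_G(\varphi,\cN):=J_Q+J_C ,
\end{equation}
where $I(R\,\rangle BX)=-S(R|BX)$. The sum $I_G$ is the \emph{generalized information} of \cite{BK}. Let $V:A\to BE$ be a Stinespring isometry of $\cN$, and let $\sigma_x^{BE}=V\varphi_x^AV^\dagger$. For a pure ensemble,
\begin{equation}\label{eq:pure}
 J_Q=S(B|X)-S(E|X),\qquad J_C=S(B)-S(B|X),\qquad I_G=S(B)-S(E|X).
\end{equation}
The \emph{Devetak-Shor region} $\cS(\cN)$ is the closure of the set of pairs $(R_Q,R_C)$ such that
\begin{equation}\label{eq:DS}
 0\le (R_Q,R_C)\le \tfrac1l\, J(\varphi,\cN^{\ox l})
 \quad\text{for some $l\ge1$ and some pure ensemble $\varphi$.}
\end{equation}
Its outer boundary is the Devetak-Shor curve. By \cite{DS}, it is the capacity region for sending qubits and bits simultaneously, but we use only the formula (\ref{eq:DS}).

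The converse in \cite{BK} rests on two auxiliary functions of the error, each defined by an optimization over isometries. They are shown to be monotone, concave, continuous, subadditive and zero at zero error, and are combined with Fannes-type estimates. The direct part compresses the source and then adapts the proof of \cite{DS}. That proof in turn needs the classical coding theorem, and a refined quantum coding theorem that controls the average input of the code \cite{Devetak}.

We dispense with both constructions. In the converse, one entropy inequality compares a code with the average of its single-copy marginals. In the direct part, a single random vector encodes the classical and quantum parts of the source together, and its analysis is given in full. It replaces the separate classical and quantum codes and the argument needed to combine them.

The ingredients have precedents. Marginal channels and compactness are the method of Koashi and Imoto's compression converse \cite{KI01}, and averaging the marginals is standard in rate-distortion theory \cite{Barnum,BKL}. Random-phase codes are due to Lloyd \cite{Lloyd}, and Horodecki, Lloyd and Winter computed their second moments \cite{HLW}. Obtaining a code from Uhlmann's theorem is the decoupling method \cite{HHWY,Dupuis}. It was extended to classical messages in \cite{DST}, and to hybrid messages in \cite{WN,NWY}, which are the closest in spirit to our direct part. Letting the quantum code depend on the classical message is the idea of \cite{DS}. Our contribution is to arrange these ideas into a short and complete proof of the theorem of \cite{BK}.

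Sec.~\ref{sec:task} defines the task and Sec.~\ref{sec:main} states the theorem. The converse is proved in Sec.~\ref{sec:converse} and achievability in Sec.~\ref{sec:direct}. Sec.~\ref{sec:discussion} contains some comments, and the appendix proves an elementary lemma on ensembles.

\bigskip

\textbf{Notation.}
All systems are finite-dimensional and logarithms are binary. Superscripts denote marginals, identity maps are suppressed, and $\psi=\proj{\psi}$ for any vector $\ket\psi$. Inequalities between pairs are coordinatewise. We write $\{H\le\lambda\}$ and $\{H\ge\lambda\}$ for spectral projectors, and $F(\rho,\xi)=\|\sqrt\rho\sqrt\xi\|_1$ for the fidelity. We use the following standard facts \cite{Watrous}.
\begin{enumerate}
\item[(F1)] The conditional entropy $S(Y|Z)$ is concave, does not decrease under a channel on $Z$, and satisfies $S(Y^m|Z^m)\le\sum_iS(Y_i|Z_i)$.
\item[(F2)] The fidelity is concave, does not decrease under channels, and satisfies $1-F(\rho,\xi)\le\frac12\|\rho-\xi\|_1$.
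\item[(F3)] (Uhlmann's theorem.) If pure states $\psi^{YZ}$ and $\phi^{YZ'}$ satisfy $\|\psi^Y-\phi^Y\|_1\le\delta$, then some channel $\mathcal T:Z\to Z'$ has $\|\mathcal T(\psi)-\phi\|_1\le2\sqrt\delta$.
\end{enumerate}

\section{The transmission task}\label{sec:task}

Alice holds the systems ${A'}^m$ of $m$ copies of a source $\rho=\rho^{A'R}$, and wants to convey them to Bob with $n$ uses of $\cN$. The amount of information in each copy is measured through the Koashi-Imoto decomposition.

\begin{theorem}[\cite{KI02,HJPW}; for bipartite states see {\cite[Theorem 1]{BKW}}]\label{thm:KI}
There is a decomposition $\operatorname{supp}\rho^{A'}=\bigoplus_cN_c\ox Q_c$ with the following properties.
\begin{enumerate}
\item[(i)] $\rho^{A'R}=\bigoplus_cp_c\,\mu_c^{N_c}\ox\omega_c^{Q_cR}$, for probabilities $p_c>0$ and states $\mu_c$, $\omega_c$.
\item[(ii)] If a channel $\Theta$ on $A'$ satisfies $\Theta(\rho^{A'R})=\rho^{A'R}$, then on $\operatorname{supp}\rho^{A'}$ its Stinespring isometry is $\bigoplus_cU_c\ox\openone_{Q_c}$, where $U_c:N_c\to N_cE$ and $\Tr_EU_c\mu_cU_c^\dagger=\mu_c$.
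\end{enumerate}
\end{theorem}

Embed the spaces $Q_c$ in a common space $Q$, and set
\begin{equation}
 \omega^{CQR}=\sum_cp_c\proj{c}^C\ox\omega_c^{QR},\qquad
 s=(s_Q,s_C):=\big(S(Q|C)_\omega,\ S(C)_\omega\big).
\end{equation}
The Koashi-Imoto entropy of the source is $S(CQ)_\omega=s_Q+s_C$. Measuring $c$ and discarding $N_c$ turns $\rho$ into $\omega$. Reading $c$ and preparing $\mu_c$ turns $\omega$ back into $\rho$.

\begin{definition}[\cite{BK}]
An $(m,n,\epsilon)$ code is a pair of channels $\cE:{A'}^m\to A^n$ and $\cD:B^n\to{A'}^m$ such that $\Lambda=\cD\circ\cN^{\ox n}\circ\cE$ satisfies $F(\rho^{\ox m},\Lambda(\rho^{\ox m}))\ge1-\epsilon$. The generalized capacity is
\[
 C_G(\rho,\cN)=\inf_{\epsilon>0}\ \liminf_{n\to\infty}\
 \sup\Big\{\frac{mS(CQ)_\omega}{n}:\ \text{an $(m,n,\epsilon)$ code exists}\Big\}.
\]
\end{definition}

If $S(CQ)_\omega=0$, then $C_G=0$ by definition. We therefore assume $S(CQ)_\omega>0$ from now on.

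As in \cite{BK}, we extend the source. Let $\ket{\psi_c}^{Q_cP}$ purify $\omega_c^{Q_cR}$, where $P=RR'$, and put
\begin{equation}
 \Omega^{A'PC'}=\sum_cp_c\,\mu_c^{N_c}\ox\psi_c^{Q_cP}\ox\proj{c}^{C'}.
\end{equation}
This is an ensemble with reference $P$ and label $C'$. Its blocks on $A'$ are orthogonal and each $\psi_c$ is pure, so $J(\Omega,\id)=s$. By Theorem~\ref{thm:KI}(ii), a channel on $A'$ that fixes $\rho$ also fixes $\Omega$. Hence
\begin{equation}\label{eq:rigid}
 \Theta(\rho)=\rho\quad\Longrightarrow\quad J(\Omega,\Theta)=s .
\end{equation}

\section{Main Results}\label{sec:main}

Call a pure ensemble \emph{balanced} if $J(\varphi,\cN)$ is a real multiple of $s$, that is, if $s_QJ_C=s_CJ_Q$. Define
\begin{equation}
 G(\cN):=\max_{\varphi\text{ balanced}}I_G(\varphi,\cN).
\end{equation}

\begin{theorem}[The generalized capacity theorem \cite{BK}]\label{thm:main}
For every finite-dimensional channel $\cN$ and every finite-dimensional source $\rho^{A'R}$ with $S(CQ)_\omega>0$,
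\[
 C_G(\rho,\cN)=\lim_{l\to\infty}\frac1l\,G(\cN^{\ox l})=R_Q^*+R_C^* .
\]
Here $(R_Q^*,R_C^*)$ is the point where the ray $\{ts:t\ge0\}$ meets the Devetak-Shor curve, that is, the last point of the ray in $\cS(\cN)$. The maximum defining $G(\cN^{\ox l})$ is attained with $|X|\le|A^l|^2+2$.
\end{theorem}

\begin{remark}
In \cite{BK} the constraint is written as $J_C/J_Q=s_C/s_Q$. We have cleared denominators so that it also makes sense when they vanish. The cardinality bound is printed there as $|A|^2+2$. As in \cite{DS}, it must be read as referring to the input of the channel being optimized, here $\cN^{\ox l}$, since a bound independent of $l$ would force $J_C/l\to0$.
\end{remark}

The next lemma lets us replace the equality constraint by an inequality. It is proved in the appendix.

\begin{lemma}\label{lem:balance}
For every channel $\cN:A\to B$ the following hold.
\begin{enumerate}
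\item[(a)] The maximum $G(\cN)$ exists, is nonnegative, and is attained with $|X|\le|A|^2+2$.
\item[(b)] If an ensemble, pure or not, has $J(\varphi,\cN)\ge ts$ with $t\ge0$, then $G(\cN)\ge tS(CQ)_\omega$.
\end{enumerate}
\end{lemma}

\section{Converse Proof}\label{sec:converse}

\begin{proposition}\label{prop:converse}
For every $\eta\in(0,1)$ there is an $\epsilon>0$, depending only on $\rho$ and $\eta$, such that every $(m,n,\epsilon)$ code satisfies
$(1-\eta)\,mS(CQ)_\omega\le G(\cN^{\ox n})$.
\end{proposition}

\begin{proof}
Choose $\epsilon>0$ so that every channel $\Theta$ on one copy of $A'$ obeys
\begin{equation}\label{eq:stable}
 F(\rho,\Theta(\rho))\ge1-\epsilon\quad\Longrightarrow\quad J(\Omega,\Theta)\ge(1-\eta)s .
\end{equation}
To see that this is possible, take a coordinate $j\in\{Q,C\}$. If $s_j>0$, the channels with $J_j(\Omega,\Theta)\le(1-\eta)s_j$ form a compact set. By (\ref{eq:rigid}) none of them fixes $\rho$, so the fidelity is bounded away from $1$ on this set. If $s_j=0$, then $J_j(\Omega,\Theta)=0$ for all $\Theta$, because $C'$ is constant (for $j=C$) or every $\psi_c^P$ is pure (for $j=Q$).

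Now take a code with $m\ge1$ and overall channel $\Lambda$. Let $\Lambda_i$ be the channel on $A'$ that places its input in position $i$, fills the other positions with $\rho^{A'}$, applies $\Lambda$, and keeps output $i$. The $i$th marginals of $\Lambda(\rho^{\ox m})$ and $\Lambda(\Omega^{\ox m})$ are $\Lambda_i(\rho)$ and $\Lambda_i(\Omega)$. Put $\bar\Lambda=\frac1m\sum_i\Lambda_i$. By (F2), $F(\rho,\bar\Lambda(\rho))\ge1-\epsilon$. By (F1),
\[
 S(Y^m|Z^m)_{\Lambda(\Omega^{\ox m})}\le\sum_iS(Y|Z)_{\Lambda_i(\Omega)}\le m\,S(Y|Z)_{\bar\Lambda(\Omega)} .
\]
Apply this to $(Y,Z)=(P,A'C')$ and to $(Y,Z)=(C',A')$. Since $S({C'}^m)=mS(C')$, we obtain the middle inequality in
\[
 J\big(\cE(\Omega^{\ox m}),\cN^{\ox n}\big)\ \ge\ J(\Omega^{\ox m},\Lambda)\ \ge\ m\,J(\Omega,\bar\Lambda)\ \ge\ (1-\eta)\,m\,s .
\]
The first inequality is (F1) applied to the decoder, and the last is (\ref{eq:stable}). Lemma~\ref{lem:balance}(b), applied to $\cN^{\ox n}$, finishes the proof.
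\end{proof}

\section{Achievability Proof}\label{sec:direct}

\begin{proposition}\label{prop:direct}
Let $\varphi$ be a balanced pure ensemble for $\cN$, and let $0<t<I_G(\varphi,\cN)/S(CQ)_\omega$. Then there are $(\lfloor tn\rfloor,n,\epsilon_n)$ codes with $\epsilon_n\to0$.
\end{proposition}

The idea is to start from a mixed state in which the reference and the channel input are independent given $c$, and to add up its eigenvectors with random phases. The reference and the environment together cannot tell the resulting pure state from the mixture. Uhlmann's theorem then supplies the code.

\begin{proof}
Assume first that $s_Q>0$. The case $s_Q=0$ is treated in Step 3. Define
\[
 h_0=tS(CQ)_\omega+S(E|X),\qquad h_1=S(B),\qquad h_2=ts_C+S(B|X).
\]
By (\ref{eq:pure}), $h_1-h_0=I_G-tS(CQ)_\omega$ and $h_2-h_0=J_Q-ts_Q$. Both are positive, because $J=t's$ with $t'>t$. Fix $\alpha$ and $\beta$ with $h_0<\alpha<\beta<\min\{h_1,h_2\}$.

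Let $m=\lfloor tn\rfloor$. For the rest of the proof, $C,C',Q,P,R,R'$ stand for $m$ copies and $A,B,E,V$ for $n$ copies. The indices $c$ and $x$ are strings, and $p_c,\psi_c,\varphi_x,\sigma_x$ are the corresponding products. Put $Y=C'PE$.

\medskip\noindent\emph{Step 1: the random vector.}
For each $c$, draw a string $x(c)$ independently from $q^{\ox n}$. Take a spectral decomposition
\begin{equation}\label{eq:mixture}
 \sum_cp_c\proj{c}^{C'}\ox\psi_c^P\ox\varphi_{x(c)}^A=\sum_a\proj{w_a},
\end{equation}
in which the $\ket{w_a}$ are nonzero orthogonal vectors, each lying in a single block $c$; we then write $a\in c$. Let $z_a$ be independent uniform phases, and define the unit vectors
\[
 \ket\gamma=\sum_az_a\ket{w_a},\qquad \ket\Gamma=V\ket\gamma .
\]
Averaging over the phases gives
\[
 \Sigma:=\EE_z\,\Gamma=\sum_cp_c\proj{c}^{C'}\ox\psi_c^P\ox\sigma_{x(c)}^{BE}.
\]
We will show that, on average over both strings and phases,
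\begin{equation}\label{eq:claim}
 \EE\,\|\Gamma^Y-\Sigma^Y\|_1\to0\qquad(n\to\infty).
\end{equation}

\medskip\noindent\emph{Step 2: the second moment.}
Let $\bar\sigma=\EE\,\sigma_{x(c)}^B$, a tensor power that does not depend on $c$. Define the projectors
\[
 \Pi_0=\{\Sigma^Y\ge2^{-n\alpha}\},\qquad
 \Pi_1=\{\bar\sigma\le2^{-n\beta}\},\qquad
 \Pi_2=\sum_c\proj{c}^{C'}\ox\Pi_{2,c},\qquad
 \Pi_{2,c}=\{p_c\sigma_{x(c)}^B\le2^{-n\beta}\}.
\]
The number $\EE\Tr\Sigma\Pi_j$ is the probability that a random eigenvalue $\lambda$ passes the stated threshold. In each case $-\log\lambda$ is a sum of $O(n)$ independent bounded terms, with total mean $nh_j+O(1)$. For example, for $j=0$ there are $m$ terms of mean $S(CQ)_\omega$ and $n$ terms of mean $S(E|X)$. The law of large numbers gives $\EE\Tr\Sigma\Pi_j\to1$ for $j=0,1,2$.

Put $L=\Pi_0\Pi_1\Pi_2$. The projectors do not depend on the phases, so
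\[
 \EE\,\|\Gamma-L\Gamma L^\dagger\|_1
 \le2\,\EE\,\|(\openone-L)\ket\Gamma\|
 \le2\sum_j\EE\,\|(\openone-\Pi_j)\ket\Gamma\|
 \le2\sum_j\sqrt{1-\EE\Tr\Sigma\Pi_j}\ \to\ 0 .
\]
By convexity of the norm, $\EE\,\|\Sigma-L\Sigma L^\dagger\|_1\to0$ as well. It therefore suffices to show that $\EE\,\|H\|_1\to0$, where
\[
 H=\Tr_B\big[L(\Gamma-\Sigma)L^\dagger\big]=\sum_{a\ne b}z_a\bar z_b\,\Tr_B|u_a\rangle\!\langle u_b|,
 \qquad \ket{u_a}=LV\ket{w_a}.
\]
The random variables $z_a\bar z_b$ with $a\ne b$ are orthonormal. Also $\|\Tr_B|u\rangle\!\langle v|\|_2^2=\Tr u^Bv^B$ for any two vectors on $YB$. Hence
\begin{equation}\label{eq:moment}
 \EE_z\|H\|_2^2=\sum_{a\ne b}\Tr u_a^Bu_b^B\ \le\ \sum_c\Tr T_c^2+\sum_{c\ne c'}\Tr T_cT_{c'},
 \qquad T_c:=p_c\,\Pi_1\Pi_{2,c}\,\sigma_{x(c)}^B\,\Pi_{2,c}\Pi_1 .
\end{equation}
The inequality uses $\sum_{a\in c}u_a^B\le T_c$, which holds because $\Pi_0$ is a projector on the system $Y$ that is traced out.

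By the definition of $\Pi_{2,c}$, we have $T_c\le2^{-n\beta}\openone$ and $T_c\le p_c\Pi_1\sigma_{x(c)}^B\Pi_1$. The latter gives $\Tr T_c\le p_c$ and $\EE\,T_c\le p_c2^{-n\beta}\openone$. So the first sum on the right of (\ref{eq:moment}) is at most $2^{-n\beta}$. The second has mean at most $2^{-n\beta}$, since $T_c$ and $T_{c'}$ are independent. Finally, $H$ is supported in the range of $\Pi_0$, which has dimension at most $2^{n\alpha}$. Thus
\[
 \EE\,\|H\|_1^2\le2^{n\alpha}\,\EE\,\|H\|_2^2\le2\cdot2^{-n(\beta-\alpha)}\to0,
\]
which proves (\ref{eq:claim}).

\medskip\noindent\emph{Step 3: the case $s_Q=0$.}
Now every $\psi_c^P$ is pure, and $J_Q=0$. Before starting, replace $\varphi$ by the ensemble of eigenvectors of the states $\varphi_x^A$, with trivial reference. This keeps $J_Q=0$ and does not decrease $J_C$. Every block of (\ref{eq:mixture}) then has rank one, so indices $a\ne b$ lie in different blocks and the term $\sum_c\Tr T_c^2$ can be omitted from (\ref{eq:moment}). Only this term needed $\Pi_2$. We take $\Pi_{2,c}=\openone$ and $h_0<\alpha<\beta<h_1$, and (\ref{eq:claim}) follows as before.

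\medskip\noindent\emph{Step 4: the code.}
By (\ref{eq:claim}), we can fix strings and phases with $\delta_n:=\|\Gamma^Y-\Sigma^Y\|_1\to0$. Let $\ket{e_c}^{EE'}$ purify $\sigma_{x(c)}^E$, and put
\[
 \ket\psi=\sum_c\sqrt{p_c}\,\ket c^{C'}\ket c^C\ket{\psi_c}^{QP},\qquad
 \ket\zeta=\sum_c\sqrt{p_c}\,\ket c^{C'}\ket c^C\ket{\psi_c}^{QP}\ket{e_c}^{EE'} .
\]
Then $\psi^{C'P}=\Sigma^{C'P}$, $\gamma^{C'P}=\Gamma^{C'P}$ and $\zeta^Y=\Sigma^Y$. By (F3) there are channels $\cE:CQ\to A$ and $\cD':B\to CQE'$ with
\[
 \|\cE(\psi)-\gamma\|_1\le2\sqrt{\delta_n},\qquad \|\cD'(\Gamma)-\zeta\|_1\le2\sqrt{\delta_n}.
\]
Hence $\|\cD'(V\cE(\psi)V^\dagger)-\zeta\|_1\le4\sqrt{\delta_n}$. Both $\psi$ and $\zeta$ have marginal $\omega^{\ox m}$ on $CQR$. Tracing out the other systems, and writing $\cD=\Tr_{E'}\circ\,\cD'$, gives
\[
 \big\|(\cD\circ\cN^{\ox n}\circ\cE)(\omega^{\ox m})-\omega^{\ox m}\big\|_1\le4\sqrt{\delta_n}.
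\]
Alice converts each copy of $\rho$ to $\omega$ before encoding, and Bob converts back after decoding. By (F2), this is an $(m,n,2\sqrt{\delta_n})$ code.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $G_l=G(\cN^{\ox l})$. Apply Proposition~\ref{prop:direct} to $\cN^{\ox l}$, grouping the $n$ channel uses into $\lfloor n/l\rfloor$ blocks. This gives $C_G\ge G_l/l$, a bound that is trivial if $G_l=0$. Together with Proposition~\ref{prop:converse} for $\eta\to0$, we get
\[
 \sup_l\frac{G_l}{l}\ \le\ C_G(\rho,\cN)\ \le\ \liminf_{n\to\infty}\frac{G_n}{n}.
\]
So the limit exists and equals both the supremum and $C_G$.

Next write $(R_Q^*,R_C^*)=t^*s$, so that $R_Q^*+R_C^*=t^*S(CQ)_\omega$. An optimal balanced ensemble for $\cN^{\ox l}$ gives a point $J/l$ of the ray in $\cS(\cN)$, so $G_l/l\le t^*S(CQ)_\omega$. Conversely, let $0\le t<t^*$. Every nonnegative pair close enough to $t^*s$ is at least $ts$. By (\ref{eq:DS}), some ensemble therefore has $J(\varphi,\cN^{\ox l})\ge lts$ for some $l$, and Lemma~\ref{lem:balance}(b) gives $G_l/l\ge tS(CQ)_\omega$. Hence $\sup_lG_l/l=R_Q^*+R_C^*$. The cardinality bound is Lemma~\ref{lem:balance}(a) for $\cN^{\ox l}$.
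\end{proof}

\section{Discussion}\label{sec:discussion}

The direct proof shows why the generalized information appears. The reference and the environment occupy about $2^{nh_0}$ dimensions, while Bob's output is spread over about $2^{n\min\{h_1,h_2\}}$. The code works when Bob's share is the larger. Pairs of distinct classical strings require $h_0<h_1$, which is the condition $tS(CQ)_\omega<I_G$. Pairs within one classical string require $h_0<h_2$, which is the condition $tS(Q|C)_\omega<J_Q$. The cases $s_Q=0$ and $s_C=0$ give the classical and quantum capacity formulas, neither of which was assumed.

The converse uses only the condition $F(\rho,\bar\Lambda(\rho))\ge1-\epsilon$. Theorem~\ref{thm:main} therefore also holds when the block fidelity is replaced by the average fidelity per copy. As in \cite{BK}, the converse is a weak one, and compactness gives no explicit dependence of $\epsilon$ on $\eta$. For noiseless compression of such sources, Kuroiwa has recently proved a strong converse \cite{Kuroiwa}.

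\appendix

\section{Proof of Lemma~\ref{lem:balance}}

(a) We follow the usual Carath\'eodory argument, as in \cite{DS}. By (\ref{eq:pure}), the pair $J$ of a pure ensemble is a continuous function of the mean of the triples $\big(\varphi_x^A,S(\sigma_x^B),S(\sigma_x^E)\big)$. The possible triples form a compact subset of a real affine space of dimension $|A|^2+1$. Its convex hull is compact, and each point of the hull is a mean of at most $|A|^2+2$ triples. So the values of $J$ form a compact set, and each value is attained with $|X|\le|A|^2+2$. This set contains $0$, which is attained by a single product state. Intersecting it with the line through $s$ proves (a).

\medskip

(b) Split each $\varphi_x^{AR}$ into its eigenvectors, and add the index of the eigenvector to the label. By (F1) neither coordinate of $J$ decreases, so we may assume that $\varphi$ is pure. Let $\Delta=s_QJ_C-s_CJ_Q$. If $\Delta=0$, we are done. Otherwise we move $\varphi$ continuously to an ensemble with $J_C=0$ or $J_Q=0$; such endpoints also appear in \cite[Appendix C]{BK}.

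Suppose $\Delta>0$, so that $s_Q>0$. Move the distribution $q$ linearly to a point mass at a label with the largest coherent information. Along this path $J_Q\ge ts_Q$. At its end $J_C=0$, so $\Delta\le0$.

Suppose $\Delta<0$, so that $s_C>0$. Take spectral decompositions $\varphi_x^A=\sum_yq_{y|x}f_{xy}$. For $\lambda\in[0,1]$, use the states $\varphi_x^{AR}$ with probabilities $(1-\lambda)q_x$ and the states $f_{xy}^A\ox\proj{0}^R$ with probabilities $\lambda q_xq_{y|x}$, all under distinct labels. The old label $x$ is a function of the new one, and its joint state with $B$ is unchanged. So $J_C\ge ts_C$ along this path. At $\lambda=1$ we have $J_Q=0$, so $\Delta\ge0$.

In either case the intermediate value theorem gives a balanced ensemble, say with $J=t's$, such that $J_j\ge ts_j$ in a coordinate with $s_j>0$. Thus $t'\ge t$, and $G(\cN)\ge t'S(CQ)_\omega\ge tS(CQ)_\omega$. \qed

\begin{thebibliography}{99}

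\bibitem{Holevo} A. S. Holevo, ``The capacity of the quantum channel with general signal states,'' IEEE Trans. Inf. Theory \textbf{44}, 269 (1998).

\bibitem{SW} B. Schumacher and M. D. Westmoreland, ``Sending classical information via noisy quantum channels,'' Phys. Rev. A \textbf{56}, 131 (1997).

\bibitem{Lloyd} S. Lloyd, ``Capacity of the noisy quantum channel,'' Phys. Rev. A \textbf{55}, 1613 (1997).

\bibitem{Shor} P. W. Shor, ``The quantum channel capacity and coherent information,'' lecture notes, MSRI Workshop on Quantum Computation (2002).

\bibitem{Devetak} I. Devetak, ``The private classical capacity and quantum capacity of a quantum channel,'' IEEE Trans. Inf. Theory \textbf{51}, 44 (2005).

\bibitem{DS} I. Devetak and P. W. Shor, ``The capacity of a quantum channel for simultaneous transmission of classical and quantum information,'' Commun. Math. Phys. \textbf{256}, 287 (2005).

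\bibitem{BK} Z. Baghali Khanian, ``The generalized capacity of a quantum channel,'' arXiv:2309.14141 (2023).

\bibitem{KI01} M. Koashi and N. Imoto, ``Compressibility of quantum mixed-state signals,'' Phys. Rev. Lett. \textbf{87}, 017902 (2001).

\bibitem{Barnum} H. Barnum, ``Quantum rate-distortion coding,'' Phys. Rev. A \textbf{62}, 042309 (2000).

\bibitem{BKL} Z. Baghali Khanian, K. Kuroiwa, and D. Leung, ``Rate-distortion theory for mixed states,'' arXiv:2208.11698 (2022).

\bibitem{HLW} M. Horodecki, S. Lloyd, and A. Winter, ``Quantum coding theorem from privacy and distinguishability,'' arXiv:quant-ph/0702006 (2007).

\bibitem{HHWY} P. Hayden, M. Horodecki, A. Winter, and J. Yard, ``A decoupling approach to the quantum capacity,'' arXiv:quant-ph/0702005 (2007).

\bibitem{Dupuis} F. Dupuis, ``The decoupling approach to quantum information theory,'' Ph.D. thesis, arXiv:1004.1641 (2010).

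\bibitem{DST} F. Dupuis, O. Szehr, and M. Tomamichel, ``A decoupling approach to classical data transmission over quantum channels,'' arXiv:1207.0067 (2012).

\bibitem{WN} E. Wakakuwa and Y. Nakata, ``One-shot randomized and nonrandomized partial decoupling,'' arXiv:1903.05796 (2019).

\bibitem{NWY} Y. Nakata, E. Wakakuwa, and H. Yamasaki, ``One-shot quantum error correction of classical and quantum information,'' arXiv:2011.00668 (2020).

\bibitem{Watrous} J. Watrous, \emph{The Theory of Quantum Information} (Cambridge University Press, 2018).

\bibitem{KI02} M. Koashi and N. Imoto, ``Operations that do not disturb partially known quantum states,'' Phys. Rev. A \textbf{66}, 022318 (2002).

\bibitem{HJPW} P. Hayden, R. Jozsa, D. Petz, and A. Winter, ``Structure of states which satisfy strong subadditivity of quantum entropy with equality,'' Commun. Math. Phys. \textbf{246}, 359 (2004).

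\bibitem{BKW} Z. Baghali Khanian and A. Winter, ``General mixed state quantum data compression with and without entanglement assistance,'' arXiv:1912.08506 (2019).

\bibitem{Kuroiwa} K. Kuroiwa, ``Exponential strong converse for blind quantum data compression,'' arXiv:2609.38328 (2026).

\end{thebibliography}

\end{document}
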